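# The Signal Threshold for Model Selection in High-Dimensional Time Series Regression with Measurement Errors of Unknown Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of at most $s$ relevant variables among $p$ stationary regressors. The regressors are observed with white, mutually uncorrelated measurement errors whose variances are unknown and do not tend to zero. Assuming bounded covariance eigenvalues, an $\ell_1$-bounded coefficient vector and Gaussian-type concentration, we determine, up to constants, the smallest coefficient size $b$ that permits exact selection from $n$ observations. If every unit linear combination of the regressors has lag-one autocovariance at least $\rho$, the threshold is
$$b^2\asymp \frac{\log p}{n}+\frac{\log (es)}{n\rho^2}.$$
If we assume only that the stacked autocovariances at a fixed number $H\ge2$ of lags have smallest singular value at least $\rho$, together with a mixing condition, the term $p\log(es)/(n^2\rho^4)$ is added. In neither case does the cost of weak serial dependence multiply $\log p$. For $s\ge2$ it must do so once the errors may be correlated across coordinates. A polynomial-time greedy algorithm attains both thresholds when the serial dependence is of order $\rho$ in all directions.

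**Keywords:** Greedy algorithm, measurement error, minimax threshold, model selection, time series, weak instruments.

## 1 Introduction

Let $(y_t,w_t)$, $t=1,\dots,n$, be observations from the stationary model
$$y_t=\beta^Tx_t+\xi_t,\qquad w_t=x_t+\eta_t ,$$
where $x_t\in\mathbb R^p$ has covariance matrix $\Sigma_x$ and $p$ may far exceed $n$. The measurement error $\eta_t$ is white noise with an unknown diagonal covariance matrix $\Sigma_\eta$. We want to find $N=\{j:\beta_j\neq0\}$. Regressing $y_t$ on $w_t$ estimates $\beta^\star=(\Sigma_x+\Sigma_\eta)^{-1}\Sigma_x\beta$, whose support is in general not $N$.

For regressors without measurement errors, Ing and Lai (2011) combined the orthogonal greedy algorithm with a high-dimensional information criterion (HDIC) and a trimming step; see also Ing (2020). Huang (2017) analysed this procedure in the model above. It is shown there to be consistent when $\|\beta^\star-\beta\|_1$ tends to zero as fast as the sampling error (condition (C7) of that thesis). This essentially requires the measurement errors to vanish.

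Errors of fixed size are usually handled by a correction that needs $\Sigma_\eta$ or an estimate of it, as in Loh and Wainwright (2012), Datta and Zou (2017), Belloni, Rosenbaum and Tsybakov (2017) and Li, Jia and Song (2026). Uncorrected methods recover $N$ under special covariance structures (Chen and Caramanis, 2013; Sørensen, Frigessi and Thoresen, 2015).

A time series offers another route, because lagged regressors are instruments (Reiersøl, 1941). The work closest to ours is Chang, Chen, Qiao and Yao (2024), who obtain convergence rates for sparse high-dimensional regression from autocovariances, with $\Sigma_\eta$ unrestricted. Gautier and Rose (2011) treat general high-dimensional instruments. In these methods the instrumental moments must both remove the bias and search among all $p$ variables.

This paper shows that the two tasks separate when $\Sigma_\eta$ is diagonal. Let $\rho$ measure the strength of serial dependence, and put
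$$\nu^2=\frac1{n\rho^2}\quad\text{(Case I)},\qquad \nu^2=\frac1{n\rho^2}+\frac{p}{n^2\rho^4}\quad\text{(Case II)}. \tag{1.1}$$
Case I covers positively autocorrelated regressors, and Case II covers general dynamics with no sparsity. Under conditions (C1)–(C4) below, the minimax threshold for $b=\min_{j\in N}|\beta_j|$ is
$$b^2\asymp \frac{\log p}{n}+\nu^2\log(es). \tag{1.2}$$
The first term is the usual threshold without measurement errors. If $\Sigma_\eta$ is unrestricted and $s\ge2$, we show that every procedure needs $b^2\gtrsim\nu^2\log p$. Hence no guarantee that is uniform over arbitrary $\Sigma_\eta$ can give (1.2) in general.

The difference can be large. In Case I, take $s\ge2$ fixed, $\log p=n^{1/2}$ and $\rho=n^{-1/4}$. Then coefficients of order $n^{-1/4}$ can be found, just as with clean data. With unrestricted $\Sigma_\eta$, even coefficients of a small fixed size cannot.

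The reason is that the off-diagonal covariances of $w_t$ are not contaminated. A test based on them rejects every fit whose irrelevant variables are not connected to $N$ in the graph of large covariances. The number of connected sets does not depend on $p$, and the noisy lagged moments need only choose among these sets.

Several of our tools have earlier sources. Connected sets in a covariance graph are used for error-free regression by Jin, Zhang and Zhang (2014), and counting them is standard in structured sparsity (Huang, Zhang and Metaxas, 2011). Our stepwise search follows the forward–backward idea of Zhang (2011). Case II uses split-sample instruments (Angrist and Krueger, 1995), which Schur et al. (2026) combine with sparsity for a fixed number of regressors. For one coefficient, the scale $\sqrt p/(n\rho^2)$ is known from the theory of many weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022).

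Section 2 states the conditions and defines a selection rule. Section 3 proves that the rule attains (1.2). Section 4 gives a polynomial-time algorithm under one further eigenvalue bound. Section 5 proves the lower bounds. The probability estimates are in the Appendix.

## 2 Conditions and the Selection Rule

We write $\|\cdot\|$ for the Euclidean norm, $\#(J)$ for cardinality and $\mathbf e_j$ for the $j$th unit vector. Subvectors are padded with zeros when necessary. Fix $K\ge1$ and an integer $H\ge1$. Throughout, $n\ge12H$ and $0<\rho\le1/2$. Put
$$\Sigma=E(w_tw_t^T),\quad \gamma=E(w_ty_t),\quad z_t=(w_{t-1}^T,\dots,w_{t-H}^T)^T,\quad \Gamma=E(z_tw_t^T),\quad\Gamma_1=E(w_{t-1}w_t^T).$$
Let $\hat\Sigma$ and $\hat\gamma$ be the sample versions of $\Sigma$ and $\gamma$, and let $V_t$ stack $(y_{t-h},w_{t-h})$ for $0\le h\le H$.

**(C1)** $\{(x_t,\eta_t,\xi_t)\}$ is strictly stationary with mean zero. The process $\{(\eta_t,\xi_t)\}$ is serially uncorrelated, has a diagonal covariance matrix, and is uncorrelated with $\{x_t\}$ at all leads and lags. Moreover $\Sigma_x\succeq K^{-1}I$, $\Sigma\preceq KI$ and $E\xi_t^2\le K$.

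**(C2)** $\|\beta\|_1\le1$, $\#(N)\le s$, and $|\beta_j|\ge b$ for $j\in N$.

Since (C2) forces $\#(N)\le1/b$, we always take $1\le s\le\min(p,1/b)$.

**(C3)** For all unit vectors $a,a'$, all $m\ge1$ and all $\lambda>0$,
$$P\Big(\Big|\frac1m\sum_{t=1}^m a^T\{V_tV_t^T-E(V_tV_t^T)\}a'\Big|>K\Big(\sqrt{\frac\lambda m}+\frac\lambda m\Big)\Big)\le2e^{-\lambda}.$$

**(C4)** $G\succeq I$, where $G$ is defined in one of two ways.

- *Case I:* $G=(\Gamma_1+\Gamma_1^T)/(2\rho)$.
- *Case II:* $G=\Gamma^T\Gamma/\rho^2$. Here we also assume that the joint law of the first and last $\lfloor n/3\rfloor$ observations is within total variation distance $1/n$ of the product of its two marginals.

**Remark.** By the Hanson–Wright inequality, (C3) holds for Gaussian processes whose spectral density is bounded in operator norm; see Basu and Michailidis (2015). Condition (C4) says that no combination of the regressors is close to white noise. None of $\Sigma_x$, $\Gamma$ and $\beta^\star$ is assumed sparse.

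Let $r_t(\phi)=y_t-w_t^T\phi$. In Case I, define
$$Q(\phi)=\frac1{\rho(n-1)}\sum_{t=2}^nr_t(\phi)r_{t-1}(\phi).$$
In Case II, let $I_1$ and $I_2$ be the first and last $\lfloor n/3\rfloor$ time points, each with its first $H$ points removed, and define
$$Q(\phi)=\rho^{-2}\psi_1(\phi)^T\psi_2(\phi),\qquad \psi_i(\phi)=\frac1{\#(I_i)}\sum_{t\in I_i}z_tr_t(\phi).$$
In both cases $Q$ is quadratic, so there are a symmetric matrix $\hat G$ and a vector $\zeta$ with
$$Q(\phi+v)=Q(\phi)-2g(\phi)^Tv+v^T\hat Gv,\qquad g(\phi)=\zeta-\hat G(\phi-\beta). \tag{2.1}$$

Call $\phi$ *admissible* if $\|\phi\|_1\le2$, it has at most $s$ nonzero entries, each of size at least $b/2$, and
$$\|\hat\gamma_A-\hat\Sigma_{A,A^c}\phi_{A^c}\|_\infty\ge \frac b{2K}\quad\text{for every nonempty }A\subseteq\operatorname{supp}\phi. \tag{2.2}$$
In words, whenever a group of selected variables is taken out of the fit, one of them must be correlated with the resulting residual. The admissible set is compact and contains $0$.

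Let $\hat\beta$ minimize $Q$ over the admissible set, and put $\hat N=\operatorname{supp}\hat\beta$. This rule uses $K$, $s$ and $b$. It uses neither $\Sigma_\eta$ nor $\rho$.

## 3 Model Selection Consistency

For $0<\alpha\le1/3$ and $\nu$ as in (1.1), put
$$L=\log(s/\alpha),\qquad \tau^2=\frac{\log(p/\alpha)}n+\nu^2L .$$

**Theorem 1.** *Assume (C1)–(C4). There is a constant $C_0$, depending only on $K$ and $H$, such that $b\ge C_0\tau$ implies $P(\hat N\ne N)\le\alpha+1/n$.*

For $\theta>0$, let $\mathcal G_\theta$ be the nonrandom graph that joins $i\neq j$ when $|\Sigma_{ij}|\ge\theta$. Call a set $S\supseteq N$ *$\theta$-attached* if each of its elements can be joined to $N$ by a path of $\mathcal G_\theta$ lying in $S$. Put
$$\|v\|_G^2=v^TGv\ge\|v\|^2,\qquad \tilde\beta=\beta+G_{NN}^{-1}\zeta_N .$$
The vector $\tilde\beta$ is a linearized oracle estimator supported in $N$. The following proposition is proved in the Appendix.

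**Proposition 1.** *Assume (C1)–(C4). Fix $\theta_0\in(0,1]$ and $M_0\ge1$, and let $\theta(k)=2^{-k}\theta_0/s$ for integers $0\le k\le\bar k:=\log_2\{6/(sb)\}$. There are $C_0,C_1$, depending only on $K,H,\theta_0,M_0$, such that if $b\ge C_0\tau$, the following hold with probability at least $1-\alpha-1/n$. First,*
$$\max\Big\{\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|,\ \|\hat\gamma-\gamma\|_\infty,\ \|\tilde\beta-\beta\|_\infty,\ \|\{\Sigma_x(\tilde\beta-\beta)\}_N\|_\infty\Big\}\le C_1\tau. \tag{3.1}$$
*Second, for every $k\le\bar k$, every $\theta(k)$-attached $S$ with $d=\#(S\setminus N)\le M_0s$, and every $v$ supported in $S$,*
$$|v^T(\hat G-G)v|\le\tfrac12\|v\|_G^2,\qquad |g(\tilde\beta)^Tv|\le C_1\tau\sqrt{(d+1)(k+1)}\,\|v\|_G. \tag{3.2}$$

We may enlarge $C_0$ without changing $C_1$, and we do so freely.

**Proof of Theorem 1.** Work on the event of Proposition 1 with $\theta_0=1/(4K)$ and $M_0=1$. By (C1), $\gamma=\Sigma_x\beta$, and $\Sigma$ agrees with $\Sigma_x$ off the diagonal. Hence, for every set $A$ and every $\phi$ with $\|\phi\|_1\le2$,
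$$\big\|\hat\gamma_A-\hat\Sigma_{A,A^c}\phi_{A^c}-\{(\Sigma_x\beta)_A-(\Sigma_x)_{A,A^c}\phi_{A^c}\}\big\|_\infty\le3C_1\tau. \tag{3.3}$$

*Step 1: $\tilde\beta$ is admissible.* By (3.1) and $sb\le1$, we have $\|\tilde\beta\|_1\le2$ and $|\tilde\beta_j|\ge3b/4$ on $N$. For nonempty $A\subseteq N$ and $\phi=\tilde\beta$, the expression in braces in (3.3) equals $(\Sigma_x)_{AA}\tilde\beta_A-\{\Sigma_x(\tilde\beta-\beta)\}_A$. Also
$$\|(\Sigma_x)_{AA}\tilde\beta_A\|_\infty\ge\frac{\tilde\beta_A^T(\Sigma_x)_{AA}\tilde\beta_A}{\|\tilde\beta_A\|_1}\ge\frac{3b}{4K}.$$
So the left side of (2.2) is at least $3b/(4K)-4C_1\tau\ge b/(2K)$.

*Step 2: $S=\hat N\cup N$ is attached.* Let $\Delta=\hat\beta-\beta$, and let $k\ge0$ be the least integer with $\|\Delta\|_1\le2^ksb$. Since $\|\Delta\|_1\le3$, we have $k\le\bar k$.

Let $A\subseteq\hat N\setminus N$ be nonempty. Since $\beta_A=0$, the expression in braces in (3.3) with $\phi=\hat\beta$ equals $-\Sigma_{A,S\setminus A}\Delta_{S\setminus A}$. By (2.2), its sup norm is at least $b/(4K)$. Therefore some $j\in A$ and $i\in S\setminus A$ satisfy
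$$|\Sigma_{ij}|\ge\frac b{4K\|\Delta\|_1}\ge\theta(k). \tag{3.4}$$
If some elements of $S$ could not be joined to $N$ within $S$, taking $A$ to be the set of all of them would contradict (3.4). So $S$ is $\theta(k)$-attached.

*Step 3: comparison with $\tilde\beta$.* Put $v=\hat\beta-\tilde\beta$ and $d=\#(S\setminus N)\le s$. Since $Q(\hat\beta)\le Q(\tilde\beta)$, (2.1) and (3.2) give
$$\|v\|^2\le\|v\|_G^2\le16C_1^2\tau^2(d+1)(k+1). \tag{3.5}$$

Suppose $k\ge2$. Then $\|v\|_1\ge2^{k-1}sb-sb\ge2^{k-2}sb$. Since $\#(S)\le2s$, we get $\|v\|^2\ge4^{k-2}sb^2/2$. With (3.5), this gives $b^2\le192C_1^2\tau^2$, which is false for large $C_0$.

So $k\le1$. If $\hat N\neq N$, each index in their symmetric difference contributes at least $b^2/4$ to $\|v\|^2$. Then $\|v\|^2\ge(d+1)b^2/8$, and (3.5) gives $b^2\le256C_1^2\tau^2$, which is again false. ∎

Condition (C3) is stronger than the polynomial moment conditions of Huang (2017). For signals of fixed size, conditions of the latter kind are enough.

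**Proposition 2.** *Assume (C1), (C2) and Case I of (C4), with $s$ and $b$ fixed. Suppose that, for some fixed $q\ge1$ and all $m$,*
$$\max_{i,j}E\Big|m^{-1/2}\sum_{t=1}^m\{V_{ti}V_{tj}-E(V_{ti}V_{tj})\}\Big|^{2q}\le K.$$
*If $p^{2/q}/n\to0$ and $n\rho^2\to\infty$, then $P(\hat N=N)\to1$.*

**Proof.** By Markov's inequality, the largest entries of $\hat\Sigma-\Sigma$ and $\hat\gamma-\gamma$ are $o_p(1)$. Apply Step 1 with $\beta$ in place of $\tilde\beta$, and then Step 2. With probability tending to one, $\beta$ is admissible and $\hat N$ lies within distance $s$ of $N$ in $\mathcal G_{b/(12K)}$.

That neighbourhood is nonrandom. It has bounded size because $\sum_i\Sigma_{ij}^2\le K^2$. On it, the entries of $\hat G-G$ and $\zeta$ are $O_p(1/(\rho\sqrt n))=o_p(1)$. So $Q(\hat\beta)\le Q(\beta)$ gives $\|\hat\beta-\beta\|=o_p(1)$. But $\hat N\ne N$ would force $\|\hat\beta-\beta\|\ge b/2$. ∎

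## 4 A Greedy Algorithm

Computing $\hat N$ requires a combinatorial search. We now replace that search by rounds of screening and stepwise regression. The tuning constants $\theta_0$, $R$ and $M$ depend only on $K$ and are fixed in the proof.

Call $i\ne j$ *adjacent* if $|\hat\Sigma_{ij}|>\theta_0/s$. Let $F_{ij}=\hat\Sigma_{ij}$ for nonadjacent $i\neq j$, and $F_{ij}=0$ otherwise. Put $\kappa_*=b/(32K)$ and $\kappa_r=\max(2^{-r},\kappa_*)$. Start from $J_0=\emptyset$ and $\phi_0=0$. For $r=1,\dots,\lceil M\log(e/b)\rceil$, do the following.

1. Set $T=\{j:|(\hat\gamma-F\phi_{r-1})_j|>\kappa_r\}$.
2. Let $S_0$ consist of $T$ and all indices reachable from $T$ by a path of adjacent indices in $T\cup J_{r-1}$. Let $S_l$ be the set of indices within $l$ steps of $S_0$.
3. Starting from $J_{r-1}\cap S_R$, add one index of $S_R$ or delete one index as long as some such move lowers
$$\mathrm{HDIC}_r(J)=\min_{\operatorname{supp}\phi\subseteq J}Q(\phi)+\kappa_r^2\,\#(J)$$
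by more than $\kappa_r^2/2$. Let $J_r$ be the final set and $\phi_r$ the corresponding minimizer.

The output $\hat N_g$ is the last $J_r$. The algorithm stops and returns $\emptyset$ if it meets a matrix $\hat G_{JJ}$ that is not positive definite, or if a round needs more than $Ms$ moves.

**Theorem 2.** *Assume (C1)–(C4) and $G\preceq KI$. There is a constant $C_0$, depending only on $K$ and $H$, such that if $b\ge C_0\tau$, then $P(\hat N_g\ne N)\le\alpha+1/n$, and the number of arithmetic operations is polynomial in $n$ and $p$.*

The algorithm uses $K$, $s$, $b$ and $\rho$. If $\rho$ is bounded away from zero, the condition $G\preceq KI$ holds automatically after enlarging $K$.

**Proof.** Work on the event of Proposition 1 with $M_0=(R+3)M$. In this proof $C$ depends only on $K$. Let $E_r=\|\phi_r-\tilde\beta\|^2$. We show by induction that, for a constant $M_1\ge4$,
$$E_r\le M_1s\kappa_r^2,\qquad \phi_{rj}^2\ge\kappa_r^2/(4K)\quad(j\in J_r). \tag{4.1}$$
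This is true for $r=0$. Assume it for $r-1$, and write $J=J_{r-1}$, $\phi=\phi_{r-1}$ and $\kappa=\kappa_r$. Since $\kappa\le\kappa_{r-1}\le2\kappa$,
$$\kappa^2\#(J\setminus N)\le4KE_{r-1},\qquad \#(J\setminus N)\le4KM_1s,\qquad E_{r-1}\le4M_1s\kappa^2. \tag{4.2}$$
Put $\omega=s\kappa^2$ if $\kappa>\kappa_*$, and $\omega=0$ if $\kappa=\kappa_*$. By (3.1), $|\beta_j|/2\le|\tilde\beta_j|\le2|\beta_j|$ for all $j$.

*Step 1: the set $T$.* Take $\theta_0=1/(12KM_1)$. For large $C_0$ we have $C_1\tau\le\theta_0/(2s)$, so adjacent indices are joined in $\mathcal G_{\theta(1)}$.

Let $\Lambda$ be $\Sigma_x$ with the entries at nonadjacent pairs $i\neq j$ set to zero. The deleted entries are at most $3\theta_0/(2s)$ in size. Hence the eigenvalues of $\Lambda_{NN}$ lie in $[1/(2K),2K]$.

By (4.2) and (3.1), $\|\phi-\beta\|_1\le6KM_1s\kappa$. From
$$\hat\gamma-F\phi-\Lambda\beta=(\hat\gamma-\gamma)+(\Sigma_x-\Lambda-F)\beta+F(\beta-\phi)$$
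we obtain $\|\hat\gamma-F\phi-\Lambda\beta\|_\infty\le2C_1\tau+\kappa/2\le\kappa$. Therefore
$$\text{each }j\in T\text{ is in }N\text{ or adjacent to }N,\qquad |(\Lambda\beta)_j|\le2\kappa\quad(j\notin T). \tag{4.3}$$

*Step 2: little signal lies outside $S_R$.* Let $\mu_l=\|\beta_{S_l^c}\|^2$. For $l\ge1$, the set $B=N\setminus S_l$ is disjoint from $T$ and has no neighbour in $S_{l-1}$. Expanding $\beta_B^T(\Lambda\beta)_B$ and using (4.3),
$$\frac{\mu_l}{2K}\le\beta_B^T\Lambda_{BB}\beta_B\le2\kappa\|\beta_B\|_1+2K\sqrt{\mu_l(\mu_{l-1}-\mu_l)}.$$
Use $\|\beta_B\|_1\le\sqrt{s\mu_l}$ if $\kappa>\kappa_*$, and $\|\beta_B\|_1\le\mu_l/b$ otherwise. In both cases $2\kappa\|\beta_B\|_1\le\mu_l/(4K)+4K\omega$. The last term in the display is at most $\mu_l/(8K)+8K^3(\mu_{l-1}-\mu_l)$. Thus
$$\mu_l\le32K^2\omega+64K^4(\mu_{l-1}-\mu_l). \tag{4.4}$$

By construction $S_1\setminus S_0$ is disjoint from $J$, so $\mu_0-\mu_1\le\|\beta_{J^c}\|^2\le4E_{r-1}$. Hence $\mu_1\le32K^2\omega+CE_{r-1}$. With $\chi=64K^4/(1+64K^4)$, (4.4) also gives $\mu_l-32K^2\omega\le\chi(\mu_{l-1}-32K^2\omega)$. Therefore $u=\tilde\beta_{S_R^c}$ satisfies
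$$\|u\|^2\le C(\omega+\chi^RE_{r-1}). \tag{4.5}$$

*Step 3: small subsets of $S_R$ lie in small attached sets.* Let $J'\subseteq S_R$ with $\#(J'\setminus N)\le Ms$, where $M\ge4KM_1$. Form $S$ from $N\cup(S_0\cap J)$ by adding

- for each $j\in J'\setminus N$, a path of at most $R+1$ indices from $j$ to $S_0$;
- for each $j\in(S_0\cap J)\setminus N$ that has a neighbour in $T$, one such neighbour.

From an element of $S_0\cap J$, follow its path towards $T$ until the path first meets $T\cup N$. By (4.3) and the second addition, that element is joined to $N$ within $S$. Each path in the first addition ends in $T$ or in $S_0\cap J$. So $S$ is $\theta(1)$-attached, and
$$\#(S\setminus N)\le(R+1)\#(J'\setminus N)+2\#(J\setminus N)\le M_0s.$$
By (3.2) and $G\preceq KI$, every $v$ supported in $J'\cup N$ satisfies
$$\tfrac12\|v\|^2\le v^T\hat Gv\le2K\|v\|^2,\qquad |g(\tilde\beta)^Tv|\le\epsilon\kappa\sqrt{\#(J'\setminus N)+\#(J\setminus N)+1}\,\|v\|. \tag{4.6}$$
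Since $\tau/\kappa\le32K/C_0$, the constant $\epsilon$ can be made as small as we wish by enlarging $C_0$.

*Step 4: the search stays among these sets.* Evaluate $Q$ at $\tilde\beta_{J\cap S_R}$. By (4.2), (4.5) and (4.6),
$$\mathrm{HDIC}_r(J\cap S_R)\le Q(\tilde\beta)+CM_1s\kappa^2.$$
For every $J'$ as in Step 3, (2.1) and (4.6) with $\epsilon\le1/2$ give
$$\mathrm{HDIC}_r(J')\ge Q(\tilde\beta)+\tfrac12\kappa^2\#(J')-CM_1s\kappa^2.$$
Each move lowers the criterion by more than $\kappa^2/2$. Take $M$ to be a large multiple of $M_1$. By induction on the moves, every visited set has at most $CM_1s$ elements, every set examined is covered by Step 3, and there are at most $Ms$ moves. So the algorithm does not stop early.

*Step 5: contraction.* Let $J'=J_r$. The vector $g(\phi_r)$ vanishes on $J'$. Deleting $j\in J'$ raises the minimum of $Q$ by at most $2K\phi_{rj}^2$. Adding $j\in S_R\setminus J'$ lowers it by at least $g_j(\phi_r)^2/(2K)$. Since no move is accepted,
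$$\phi_{rj}^2\ge\kappa^2/(4K)\quad(j\in J'),\qquad g_j(\phi_r)^2\le3K\kappa^2\quad(j\in S_R).$$
This proves the second part of (4.1).

Put $v=\phi_r-\tilde\beta_{S_R}$. Then $\kappa^2\#(J'\setminus N)\le4K\|v\|^2$, and (2.1) gives $\hat Gv=g(\tilde\beta)-g(\phi_r)+\hat Gu$. Multiply by $v^T$ and use (4.2) and (4.6):
$$\tfrac12\|v\|^2\le\epsilon\sqrt{4K\|v\|^2+4KE_{r-1}+\kappa^2}\,\|v\|+\sqrt{3K}\,\kappa\|v_{N\setminus J'}\|_1+2K\|u\|\|v\|.$$
If $\kappa>\kappa_*$, the middle term is at most $\sqrt{3K\omega}\,\|v\|$. If $\kappa=\kappa_*$, it is at most $\|v\|^2/8$, because the nonzero entries of $v_{N\setminus J'}$ have size at least $b/2$. Since $E_r=\|v\|^2+\|u\|^2$, it follows from (4.5) that, for small $\epsilon$,
$$E_r\le C_2\{(\epsilon^2+\chi^R)E_{r-1}+\omega+\epsilon^2\kappa^2\},$$
where $C_2\ge1$ depends only on $K$.

We now fix the constants in order. Take $M_1=4C_2$, and take $R\ge1$ with $C_2\chi^R\le1/16$. These determine $\theta_0$, $M$, $M_0$ and $C_1$. Finally take $C_0$ so large that $C_2\epsilon^2\le1/(32K)$ and all earlier requirements hold. Then
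$$E_r\le E_{r-1}/8+C_2(\omega+\epsilon^2\kappa^2)\le M_1s\kappa^2, \tag{4.7}$$
which completes the induction.

After $O(\log(e/b))$ rounds we have $\kappa_r=\kappa_*$ and $\omega=0$. After $l$ further rounds, (4.7) gives
$$E_r\le8^{-l}M_1s\kappa_*^2+\kappa_*^2/(16K).$$
Since $s\le1/b$, this is below $\kappa_*^2/(4K)$ in the last round when $M$ is large. By (4.1), $J_r$ then contains no irrelevant index. It misses no relevant index, because $|\tilde\beta_j|\ge b/2$ on $N$.

Finally, $b\ge n^{-1/2}$, so there are $O(\log n)$ rounds. Each solves $O(sp)$ linear systems. ∎

## 5 Lower Bounds

**Theorem 3.** *Let $p\ge200$, let $H\ge2$ in Case II, and let $K$ exceed a constant depending only on $H$. There is an absolute constant $c>0$ with the following properties.*

*(i) If $b^2\le c\{n^{-1}\log p+\nu^2\log(es)\}$, then every selection rule fails to return $N$, with probability at least $1/10$, in some Gaussian model satisfying (C1)–(C4) and $G\preceq9I$.*

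*(ii) If $s\ge2$ and $\Sigma_\eta$ is no longer required to be diagonal, the same conclusion holds whenever $b^2\le c\,\nu^2\log p$.*

We use Birgé's inequality (Massart, 2007, Corollary 2.18). For probability measures $P_0,\dots,P_k$ and disjoint events $A_0,\dots,A_k$,
$$\min_iP_i(A_i)\le\max\Big\{\frac{2e}{2e+1},\ \frac{\max_i\mathrm{KL}(P_i,P_0)}{\log(k+1)}\Big\}. \tag{5.1}$$

**Proof.** *Step 1: matched families.* Let $m\le p/17$. Call the $m$-dimensional triples $(\Xi_i,D_i,\beta^i)$, $0\le i\le k$, *matched* if

- $2I\preceq\Xi_i\preceq16I$ and $I\preceq D_i\preceq16I$;
- the vectors $\beta^i$ satisfy (C2) and have distinct supports;
- neither $\Xi_i+D_i$ nor $\Xi_i\beta^i$ depends on $i$.

We claim that every rule fails with probability at least $1/10$ in some model built from a matched family, provided that
$$\max_i\|\beta^i-\beta^0\|^2\le c'\nu^2\log(k+1) \tag{5.2}$$
for a small absolute constant $c'$.

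In model $i$, the first $m$ regressors are $f_t+\tilde x_t$, where the $\tilde x_t$ are i.i.d. $N(0,\Xi_i-\delta I)$. These regressors have coefficients $\beta^i$ and i.i.d. $N(0,D_i)$ measurement errors. The other $p'=p-m$ regressors have zero coefficients and no measurement error. The $\xi_t$ are i.i.d. $N(0,17-\beta^{iT}\Xi_i\beta^i)$. These sequences are independent of one another and of the i.i.d. standard normal vectors $\varepsilon_t$ used below.

*Construction A* is used in Case I, and in Case II when $p\le n\rho^2$. Take $\delta=2\rho$ and $f_t=\sqrt\rho\,(\varepsilon_t+\varepsilon_{t-1})$. The other regressors are independent processes of the same form with variance $2$. Then $G=I$ in both cases.

*Construction B* is used in Case II when $p>n\rho^2$. The other regressors are $\varepsilon_t+\rho\varepsilon_{t-2}\in\mathbb R^{p'}$. Take $\delta=4\rho^2$ and $f_t=2\rho\,\Pi^T\varepsilon_{t-1}$, where the $p'\times m$ matrix $\Pi$ has independent $N(0,1/p')$ entries. For fixed $\Pi$ and $v=(v_1,v_2)\in\mathbb R^m\times\mathbb R^{p'}$, computing the covariances at lags one and two gives
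$$\|v\|_G^2=4\|\Pi v_1\|^2+4\rho^2\|\Pi^Tv_2\|^2+\|v_2\|^2.$$
The singular values of $\Pi$ lie within $\sqrt{m/p'}+t$ of $1$ with probability at least $1-2e^{-p't^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $t=1/4$, they lie in $[1/2,3/2]$ with probability at least $0.99$. On this event $I\preceq G\preceq9I$.

In Construction A, and in Construction B for each such $\Pi$, the model is a Gaussian moving average of order at most two. Its coefficient matrices are bounded and $\Sigma_x\succeq I$. So (C1)–(C4) hold, except that $\Sigma_\eta$ is diagonal only when $D_i$ is.

Let $P_i$ be the law of the data. In Construction B, we average over $\Pi$ and also reveal $\{\varepsilon_t\}$, which can only help the rule. The responses and the first $m$ observed regressors are centred Gaussian, conditionally on $\{\varepsilon_t\}$ in Construction B. Their covariance matrix is
$$W_i=I_n\otimes(\Omega-\delta B_i)+\delta\,\Theta\otimes B_i,\qquad B_i=(I,\beta^i)^T(I,\beta^i),\qquad \Omega=\begin{pmatrix}\Xi_i+D_i&\Xi_i\beta^i\\ \beta^{iT}\Xi_i&17\end{pmatrix}.$$
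The matrix $\Omega$ does not depend on $i$. In Construction A, $\Theta$ is tridiagonal with diagonal $1$ and off-diagonal $1/2$, so $\|\Theta-I\|_F^2\le n/2$. In Construction B, $\Theta_{tt'}=\varepsilon_{t-1}^T\varepsilon_{t'-1}/p'$, so $E\|\Theta-I\|_F^2=n(n+1)/p'$.

The matrix $\Omega-\delta B_i$ is the covariance of $(\tilde x_t+\eta_t,\ \beta^{iT}\tilde x_t+\xi_t)$. Hence $W_i\succeq I$, and the Gaussian divergence is at most
$$\tfrac12\operatorname{tr}\{(W_0^{-1}-W_i^{-1})(W_i-W_0)\}\le\tfrac12\|W_i-W_0\|_F^2\le3\delta^2\|\Theta-I\|_F^2\,\|\beta^i-\beta^0\|^2 .$$
The last step uses $W_i-W_0=\delta(\Theta-I)\otimes(B_i-B_0)$ and $\|B_i-B_0\|_F^2\le6\|\beta^i-\beta^0\|^2$.

In both constructions it follows that $\mathrm{KL}(P_i,P_0)\le C\|\beta^i-\beta^0\|^2/\nu^2$ with $C$ absolute. By (5.1) and (5.2), the rule fails with probability at least $0.15$ under some $P_i$. Discarding the exceptional $\Pi$ costs at most $0.01$. This proves the claim.

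*Step 2: the term $\nu^2\log(es)$.* Consider the two blocks
$$\left(\begin{pmatrix}4&4\\4&12\end{pmatrix},\ \begin{pmatrix}9&0\\0&1\end{pmatrix},\ \begin{pmatrix}b\\0\end{pmatrix}\right),\qquad \left(\begin{pmatrix}12&4\\4&4\end{pmatrix},\ \begin{pmatrix}1&0\\0&9\end{pmatrix},\ \begin{pmatrix}0\\b\end{pmatrix}\right).$$
Let $k=\min(s,\lfloor p/34\rfloor)$. Triple $0$ is the direct sum of $k$ copies of the first block. Triple $i$ replaces the $i$th copy by the second block. This family is matched, and every $D_i$ is diagonal. Also $\|\beta^i-\beta^0\|^2=2b^2$, and $\log(k+1)$ is at least a constant multiple of $\log(es)$. So (5.2) holds if $b^2\le2c\nu^2\log(es)$ and $c$ is small.

*Step 3: the term $n^{-1}\log p$.* Use regressors as in Construction A with $\Sigma_x=2I$, and standard normal errors. Let $\beta$ range over $0,b\mathbf e_1,\dots,b\mathbf e_p$. Even if $\{x_t\}$ is revealed, the divergences from the model $\beta=0$ equal $nb^2$. So (5.1) applies if $b^2\le2c\,n^{-1}\log p$. Steps 2 and 3 prove (i).

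*Step 4: unrestricted $\Sigma_\eta$.* Here $b\le1/2$. Let $m=\lfloor p/17\rfloor$, $\Xi_0=6I$ and $\beta^0=\mathbf e_1/2$. For $1\le i<m$, let $\beta^i=\mathbf e_1/2+b\mathbf e_{i+1}$. Let $\Xi_i$ equal $6I$ except on the coordinates $\{1,i+1\}$, where it is
$$\begin{pmatrix}6+24b^2&-12b\\-12b&6\end{pmatrix}.$$
This block has determinant $36$ and trace at most $18$, so its eigenvalues lie in $[2,16]$. Moreover $\Xi_i\beta^i=3\mathbf e_1$ for all $i$. With $D_i=17I-\Xi_i$ the family is matched, and (5.2) holds when $b^2\le c\nu^2\log p$. This proves (ii). ∎

Theorems 1 and 3 together give (1.2). They also determine when consistent selection is possible at all.

**Corollary.** *Let $K$, $H$ and $p=p_n$ be as in Theorem 3, and let $\rho=\rho_n$. In Case I, selection that is uniformly consistent under (C1)–(C4) is possible for every fixed $(s,b)$ if and only if $\log p=o(n)$ and $n\rho^2\to\infty$. In Case II, it is possible if and only if, in addition, $p=o(n^2\rho^4)$.*

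**Proof.** For sufficiency, let $\alpha\to0$ slowly in Theorem 1. If one of the conditions fails, apply Theorem 3(i) along a subsequence, with $s=1$ and a small fixed $b$. ∎

## Appendix

In Case II, $\hat G$ and $\zeta$ depend only on the first and last $\lfloor n/3\rfloor$ observations. In all statements about $\hat G$ and $\zeta$ we treat these two blocks as independent. By (C4), this changes the probability of the final event by at most $1/n$.

**Lemma 1.** *Assume (C1)–(C4). For fixed $u,v$ and $1\le\lambda\le\nu^{-2}$, with probability at least $1-Ce^{-\lambda}$,*
$$|u^T(\hat G-G)v|\le C\nu\sqrt\lambda\,\|u\|_G\|v\|_G,\qquad |\zeta^Tv|\le C\nu\sqrt\lambda\,\|v\|_G,$$
*where $C$ depends only on $K$ and $H$.*

**Proof of Lemma 1.** Note that $\lambda\le n$. The residual $r_t(\beta)=\xi_t-\beta^T\eta_t$ equals $a_\beta^TV_t$ for a vector with $\|a_\beta\|\le\sqrt2$. It is uncorrelated with $w_{t'}$ for $t'\ne t$.

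In Case I, $\rho u^T(\hat G-G)v$ and
$$\rho\zeta^Tv=\frac1{2(n-1)}\sum_{t=2}^n\{v^Tw_t\,r_{t-1}(\beta)+v^Tw_{t-1}\,r_t(\beta)\}$$
are each a sum of two centred averages of the form in (C3). The result follows from $\|\cdot\|\le\|\cdot\|_G$.

In Case II, let $X_i(a)$ be the centred average of $z_tV_t^Ta$ over $I_i$. Each bound below holds with probability at least $1-Ce^{-\lambda}$. For fixed $a$ and $a'$, (C3) gives
$$|a'^TX_i(a)|\le C\|a'\|\|a\|\sqrt{\lambda/n}. \tag{A.1}$$
We also have
$$\|X_i(a)\|\le C\|a\|\sqrt{(p+\lambda)/n}. \tag{A.2}$$
For $p\le n$, (A.2) follows from (C3) and a $1/2$-net of the unit sphere of $\mathbb R^{Hp}$. For $p>n$, (C3) and a $1/4$-net show that the block average of $z_tz_t^T$ has operator norm at most $Cp/n$. The block average of $(V_t^Ta)^2$ is at most $C\|a\|^2$, and $\|E(z_tV_t^Ta)\|\le C\|a\|$. So (A.2) follows from the Cauchy–Schwarz inequality.

Conditioning on the first block and combining (A.1) with (A.2),
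$$|X_1(a)^TX_2(a')|\le C\|a\|\|a'\|\sqrt{\lambda(p+\lambda)}/n. \tag{A.3}$$

Write $X_i(v)$ for $X_i(a)$ when $a^TV_t=v^Tw_t$. Then
$$2\rho^2u^T\hat Gv=\{\Gamma u+X_1(u)\}^T\{\Gamma v+X_2(v)\}+\{\Gamma v+X_1(v)\}^T\{\Gamma u+X_2(u)\},$$
$$2\rho^2\zeta^Tv=\{\Gamma v+X_1(v)\}^TX_2(a_\beta)+\{\Gamma v+X_2(v)\}^TX_1(a_\beta).$$
Apply (A.1) and (A.3), and use $\|\Gamma v\|=\rho\|v\|_G$. The factor multiplying the $G$-norms is at most
$$C\Big\{\sqrt{\frac\lambda{n\rho^2}}+\frac{\sqrt{\lambda(p+\lambda)}}{n\rho^2}\Big\}\le C(\nu\sqrt\lambda+\nu^2\lambda)\le C\nu\sqrt\lambda .\qquad∎$$

**Proof of Proposition 1.** Constants may now depend also on $\theta_0$ and $M_0$, but not on $C_0$. Since $L\ge1$ and $sb\le1$, for $k\le\bar k$ we have
$$s^2\nu^2(L+k)\le s^2\tau^2(1+\bar k)\le\frac{(sb)^2\,[1+\log_2\{6/(sb)\}]}{C_0^2}\le\frac4{C_0^2}. \tag{A.4}$$
Every level $\lambda$ at which we use Lemma 1 is at most $Cs(L+k)$. By (A.4), it is at most $\nu^{-2}$ when $C_0$ is large.

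*Proof of (3.1).* The first two bounds follow from (C3) with $\lambda=C\log(p/\alpha)$, a union bound, and $\tau\le1$.

For $a$ supported in $N$, we have $a^T(\tilde\beta-\beta)=\zeta^Tv$, where $v=G_{NN}^{-1}a_N$ satisfies $\|v\|_G\le\|a\|$. Apply Lemma 1 with $\lambda=CL$ to the at most $2s$ vectors $a=\mathbf e_j$ and $a=(\Sigma_x\mathbf e_j)_N$, $j\in N$. This gives the other two bounds. For large $C$, (3.1) fails with probability at most $\alpha/2$.

*Proof of (3.2).* Since $\sum_i\Sigma_{ij}^2\le K^2$, every degree in $\mathcal G_\theta$ is at most $K^2/\theta^2$. The $d$ extra indices of an attached set can be listed so that each is joined to $N$ or to an earlier one. So, for $d\le M_0s$, the number of $\theta(k)$-attached sets with $d$ extra indices is at most
$$\{(s+d)K^2/\theta(k)^2\}^d\le\exp\{Cd(L+k)\}. \tag{A.5}$$
This bound does not involve $p$.

Let $\mathcal P$ be the $G$-orthogonal projection onto the vectors supported in $N$. For an attached set $S$, the vectors supported in $S$ form a space of dimension at most $(M_0+1)s$. Its image under $I-\mathcal P$ has dimension $d$. The $G$-unit sphere of an $l$-dimensional space has a $1/4$-net with at most $9^l$ points.

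Apply Lemma 1 on such nets, with $\lambda=C's(L+k)$, $\lambda=C'sL$ and $\lambda=C'(d+1)(L+k)$ respectively. This gives, for all $u,v$ supported in $S$,
$$|u^T(\hat G-G)v|\le C\nu\sqrt{s(L+k)}\,\|u\|_G\|v\|_G, \tag{A.6}$$
$$\|\tilde\beta-\beta\|_G=\sup\{\zeta^Ta:\operatorname{supp}a\subseteq N,\ \|a\|_G\le1\}\le C\nu\sqrt{sL}, \tag{A.7}$$
$$|\zeta^T(v-\mathcal Pv)|\le C\nu\sqrt{(d+1)(L+k)}\,\|v\|_G. \tag{A.8}$$
By (A.5) and $e^{-L}\le\alpha$, the failure probabilities, summed over $S$, $d$ and $k$, total at most $\alpha/2$ when $C'$ is large.

The first inequality in (3.2) follows from (A.4) and (A.6). For the second, the definition of $\tilde\beta$ gives $v^TG(\tilde\beta-\beta)=\zeta^T\mathcal Pv$. Hence
$$g(\tilde\beta)^Tv=\zeta^T(v-\mathcal Pv)-v^T(\hat G-G)(\tilde\beta-\beta).$$
The first term is bounded by (A.8). By (A.6), (A.7) and (A.4), the second is at most
$$C\nu\sqrt{L+k}\;s\nu\sqrt L\,\|v\|_G\le C\nu\sqrt{L+k}\,\|v\|_G$$
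in absolute value. Since $\nu^2(L+k)\le\tau^2(k+1)$, this proves (3.2). ∎
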